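# Warnings as Tolls: The Exact Efficiency of V2V Information Design on Uncongested Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicle-to-vehicle (V2V) warnings change how people drive, and therefore change the frequency of the hazards they report. We ask how close the best warning policy can come to the social optimum on an arbitrary network. In our model, drivers decide before departure which route to take and where to drive carefully. Travel times do not depend on flow, and accidents occur independently across roads with probabilities set by the mean reckless flow. The designer knows each driver's class, advises drivers privately, and selects the equilibrium. Suppose that accident probabilities have elasticity at most $\eta\ge1$, and that heeding a road's alarm saves at least a fraction $\alpha$ of its expected accident loss. Under full V2V adoption, the worst-case ratio of equilibrium to optimal social cost is exactly $1$ if $\alpha\ge\eta/(1+\eta)$, and exactly $\eta/\alpha$ otherwise. Thus, at or above this threshold, information alone implements the optimum on every network, while just below it the worst case jumps to $1+\eta$. Under partial adoption, the ratio is at most $\max\{1+\eta,\eta/\alpha\}$.

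## I. Introduction

A safety technology acts on the people who use it as well as on the physical system. A driver who expects to be warned of danger has less reason to be cautious, and her choices affect the danger faced by everyone else. The designer of a warning system is therefore also designing incentives.

Selfish routing is the standard setting for such questions. Equilibrium traffic can cost $4/3$ times the optimum when delays are affine, and more when they are steeper [1], [2]. Marginal-cost tolls remove this loss [3], but they require payments.

*Bayesian persuasion* offers a way to influence behavior without payments [4], [5]. Information can harm the drivers who receive it [6], but well-chosen signals can reduce congestion [7]–[9]. When the road state is exogenous, private signals attain the optimum under conditions on its distribution. Such conditions are known for two parallel links [10] and for affine networks with injective link-path incidence matrices [11]. The idea that withheld information can replace a price also appears in queueing [12], [13] and in crowdsourced learning of road conditions [14].

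Gould and Brown [15] introduced a V2V model in which hazards are *endogenous*: reckless driving causes the accidents that the system reports. They showed that warnings can make accidents more frequent. Liu, Brown, and Paarporn [16] showed that higher V2V adoption can do the same. Both papers consider one road and optimize one number, the probability of displaying a warning. Networks and richer policies are left open in [15]. It has thus been unclear whether the inefficiency of warnings is inherent or can be designed away.

In this paper, we answer this question for social cost, allowing any network and any policy that advises drivers before departure. As in [15], drivers interact only through accident risk. We assume that accidents are independent across roads, and that the designer knows each driver's class and selects the equilibrium. The answer depends on a bound $\eta\ge1$ on the elasticity of accident probability, and on the fraction $\alpha$ of accident loss that a driver can save by heeding alarms. Under full adoption, the worst-case ratio between the best equilibrium and a planner who can dictate behavior is

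$$
\Lambda(\alpha,\eta)=\begin{cases}1&\text{if }\alpha\ge\eta/(1+\eta),\\ \eta/\alpha&\text{if }\alpha<\eta/(1+\eta).\end{cases}\tag{1}
$$

Theorem 3.1 gives the upper bound, together with a guarantee for partial adoption. Theorem 3.3 gives matching examples. For affine accident probabilities, (1) says that warnings which save half of the accident loss suffice for optimality on every network. Slightly weaker warnings can leave the cost above twice the optimum.

## II. Model and Performance Metrics

### A. Game Setup

A continuum of drivers travels on a finite directed network with road set $E$. There are finitely many classes. Class $i$ has mass $m_i>0$ and a nonempty set of routes (simple paths), and it is either *V2V* or *non-V2V*. *Full adoption* means that every class is V2V.

On each road $e$ of her route, a driver is careful or reckless. Her cost there is given below, where $\ell_e\ge0$ and $\gamma_e,r_e>0$.

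| | Accident | No accident |
|---|---|---|
| Careful | $\ell_e+\gamma_e$ | $\ell_e+\gamma_e$ |
| Reckless | $\ell_e+r_e$ | $\ell_e$ |

A *plan* $a$ consists of a route and the set $R(a)$ of its roads that are driven recklessly. Let $F(a)$ be the total cost of the plan when there are no accidents.

Let $\omega_e\in\{0,1\}$ indicate an accident on $e$, and let $P_e=\mathbb P(\omega_e=1)$. The V2V system observes an *alarm* $s_e\in\{0,1\}$. It equals $1$ with probability $t_e$ if there is an accident and $f_e$ otherwise, where $0\le f_e<t_e\le1$. The pairs $(\omega_e,s_e)$ are independent across roads. The alarm probability and the posterior accident probabilities are

$$
Q_e=f_e+(t_e-f_e)P_e,\qquad \mu_e(1)=\frac{t_eP_e}{Q_e},\qquad \mu_e(0)=\frac{(1-t_e)P_e}{1-Q_e}.
$$

We set $\mu_e(1)=1$ when $f_e=0$, and $\mu_e(0)=0$ when $t_e=1$. Both posteriors are then continuous and nondecreasing in $P_e$. They satisfy $\mu_e(0)\le P_e\le\mu_e(1)$ and $\mathbb E\,\mu_e(s_e)=P_e$.

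A *policy* $\sigma$ specifies the probability $\sigma_i(a\mid s)$ that a class-$i$ driver uses plan $a$ when the alarm vector is $s$. For non-V2V classes, it must not depend on $s$. The mean reckless flow on $e$ is

$$
d_e(\sigma,P)=\sum_i m_i\,\mathbb E\sum_{a:\,e\in R(a)}\sigma_i(a\mid s).
$$

Each road has a continuous nondecreasing function $p_e:[0,\infty)\to[0,1]$. We call $(\sigma,P)$ an *outcome* if it satisfies the consistency equation of [15] on every road:

$$
P_e=p_e(d_e(\sigma,P)).\tag{2}
$$

### B. Signaling Equilibrium

Given the alarms, plan $a$ has expected cost

$$
J(a,s)=F(a)+\sum_{e\in R(a)}r_e\mu_e(s_e).
$$

A V2V driver is privately recommended a plan before departure and receives no further information. A *signaling equilibrium* is an outcome in which no driver gains by changing her plan:

$$
\mathbb E\big[\sigma_i(a\mid s)\,(J(a,s)-J(b,s))\big]\le0\quad\text{for every class }i\text{ and all its plans }a,b.\tag{3}
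$$

These are the usual obedience constraints [5]. Best responses to any public or private messages about $s$ induce a policy satisfying (3), so using recommendations loses no generality. The *social cost* is

$$
S(\sigma,P)=\sum_i m_i\,\mathbb E\sum_a\sigma_i(a\mid s)J(a,s).
$$

The game of [15], with accident cost $r$, corresponds to one road with $\ell_e=0$, $\gamma_e=1$, and $r_e=1+r$. That paper treats caution as a regret, which is waived when an accident occurs. We charge for it in both states, so that accidents never count as a benefit. The equilibria are the same, and our social cost is larger by $P_e$.

The variant in [16] averages $p_e$ over realized flows in place of (2). The two versions agree when $p_e$ is affine over all feasible flows, so Theorem 3.1 covers both in that case.

### C. Research Objectives

Let $S^{\rm opt}$ be the least social cost of an outcome. This is the cost achieved by a planner who sees the alarms and dictates the policy. Let $S^{\rm eq}$ be the least social cost of a signaling equilibrium. We compare them under two conditions, imposed on every road, with $\eta\ge1$ and $0<\alpha<1$.

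The first condition bounds the elasticity of accident probability:

$$
p_e(d)/d^{\eta}\ \text{ is nonincreasing for }d>0.\tag{4}
$$

It holds for polynomials of degree at most $\eta$ with nonnegative coefficients, truncated at $1$. Concave functions satisfy it with $\eta=1$.

The second says that being careful exactly when the alarm sounds saves at least a fraction $\alpha$ of the expected accident loss:

$$
(1-t_e)r_eP_e+\gamma_eQ_e\le(1-\alpha)r_eP_e\quad\text{for all }P_e\in[p_e(0),1].\tag{5}
$$

Without false positives, this reads $\alpha\le t_e(1-\gamma_e/r_e)$. With perfect detection, the assumption $r>1$ of [15] thus permits $\alpha>1/2$. With false positives, (5) also requires a sufficiently large base rate $p_e(0)$.

Condition (5) implies that, over the same range of $P_e$,

$$
\gamma_e<r_e\mu_e(1).\tag{6}
$$

Indeed, (5) gives $\gamma_eQ_e<t_er_eP_e$ when $P_e>0$. If the range includes $0$, then (5) forces $f_e=0$, so $\mu_e(1)$ is constant.

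Outcomes and equilibria form compact sets, which are nonempty by Lemmas 3.2 and 4.1. Hence both minima are attained. Our objective is to determine $\Lambda(\alpha,\eta)$, the supremum of $S^{\rm eq}/S^{\rm opt}$ over all full-adoption games that satisfy (4), (5), and $S^{\rm opt}>0$.

## III. Our Contributions

### A. Efficiency of Optimal Signaling

Our first theorem requires no assumption on topology or demand.

**Theorem 3.1.** *Let $\eta\ge1$ and $0<\alpha<1$, and consider any game of Section II satisfying (4) and (5).*

*(i) Under full adoption, if $\alpha\ge\eta/(1+\eta)$, then $S^{\rm eq}=S^{\rm opt}$.*

*(ii) For any mix of V2V and non-V2V classes, $S^{\rm eq}\le\max\{1+\eta,\ \eta/\alpha\}\,S^{\rm opt}$.*

The threshold has a simple interpretation. An additional reckless driver imposes a cost of at most about $\eta(1-\alpha)r_eP_e$ on drivers who are warned. A driver who enters a road against advice travels it without warnings, and so forfeits at least $\alpha r_eP_e$. This forfeit acts as a toll, and it covers the externality when $\alpha\ge\eta(1-\alpha)$. Since the planner may ignore the alarms, signaling in part (i) does at least as well as any tolls on uninformed drivers.

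The full proof is in Section IV. It uses a family of policies with one parameter per road. Given $P$ and weights $w\in[0,1]^E$, define the *scores*

$$
\varphi_e(s_e)=r_e\big[(1-w_e)P_e+w_e\mu_e(s_e)\big],\qquad \hat J(a,s)=F(a)+\sum_{e\in R(a)}\varphi_e(s_e).
$$

Lowering $w_e$ shrinks the posterior toward the prior, which makes a road without an alarm look more expensive. We call $\sigma$ a *shrinkage policy* for $(P,w)$ if it has two properties.

- **(S1)** For every $s$, each V2V class uses only plans minimizing $\hat J(a,s)$. Each non-V2V class uses only plans minimizing $\mathbb E\hat J(a,s)=F(a)+\sum_{e\in R(a)}r_eP_e$.
- **(S2)** Each $\sigma_i(a\mid s)$ is nonincreasing in $s_e$ for $e\in R(a)$, and nondecreasing in $s_e$ for $e\notin R(a)$.

**Lemma 3.2.** *For all $P$ and $w$, every shrinkage policy satisfies (3).*

The designer can therefore adjust each weight freely without losing obedience. We will lower $w_e$ only on roads whose reckless flow has reached its optimal level.

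### B. Worst-Case Networks Below the Threshold

One might expect a small shortfall in $\alpha$ to cause only a small loss. However, below the threshold a warned driver may take a detour that costs others more than it saves her. Nested detours compound this loss until the designer does better by concealing accidents.

**Theorem 3.3.** *Let $\eta\ge1$ and $0<\alpha<\eta/(1+\eta)$. There are full-adoption games satisfying (4) and (5) in which $S^{\rm eq}/S^{\rm opt}$ is arbitrarily close to $\eta/\alpha$. They have perfect detection and series-parallel networks with multiple origin-destination pairs, and each class may use every path between its endpoints.*

Since $\eta/\alpha>1+\eta$ in this range, Theorems 3.1 and 3.3 together prove (1). The construction has three ingredients:

- A bank of parallel roads provides a nearly free way around accidents, but has limited capacity.
- On a long chain of roads, the fraction with accidents is nearly deterministic. Messages therefore cannot keep drivers off the chain.
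- Nesting these chains multiplies the loss at each level, up to a cap.

Write $\theta=1-\alpha$. Every road below has $t_e=1$, $f_e=0$, and $\gamma_e=\theta r_e$, so that $s=\omega$ and (5) holds. Unless stated otherwise, $\ell_e=0$. Fix

$$
0<P_0<1-\frac{\eta\alpha}{\eta-\alpha},\tag{7}
$$

which is possible because $\alpha<\eta/(1+\eta)$. Define

$$
c=\frac{1-P_0}{\eta P_0},\qquad L=\frac{1+cP_0}{cP_0}=1+\frac{\eta}{1-P_0},\qquad g=\frac{\theta(1+cP_0)}{(1+c)P_0}.
$$

The inequality $g>1$ is equivalent to $(1-P_0)(\eta-\alpha)>\eta\alpha$, so it follows from (7). Let $L_0=1$ and $L_{j+1}=\min\{L,gL_j\}$. Then $L_j\ge1$, and $L_j=L$ for large $j$.

A *module* is a two-terminal series-parallel network, together with internal V2V classes that travel only within it. We *install* it in a game by attaching it at its terminals, in parallel with a road $e_0$ on which careful driving costs $1$. Its *visitors* are the other classes that can use $e_0$ or the module. They cross from terminal to terminal, and may do so by $e_0$ or by any path through the module.

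Let $v$ be the mean careful flow on $e_0$, and let $v'$ be the mean visitor flow into the module. Let $S_{\rm mod}$ be the expected cost that all drivers incur on the module's roads.

**Lemma 3.4.** *For every integer $j\ge0$ and all $\bar m,\delta>0$, there is a module satisfying (4) and (5) with the following properties.*

*(a) Without visitors, it has an outcome of cost at most $\delta$.*

*(b) Whenever it is installed with visitor mass at most $\bar m$, every signaling equilibrium satisfies*
$$v+S_{\rm mod}\ge L_j(v+v')-\delta.$$

*Proof.* For $j=0$, take one road with $\ell=1$ and $p\equiv0$, and no internal classes.

Assume the lemma for $j$. We will choose parameters $\xi\in(0,1)$, $M>0$, $k\ge2$, $\delta'\in(0,1)$, and $n$, in that order. Put

$$
P_+=P_0+2\xi,\qquad r=\frac1{kP_+},\qquad U=MP_0+\delta'.
$$

The new module consists of $k$ *slots* in series. Each slot has an internal class of mass $M$ traveling between its endpoints, and three parallel parts:

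1. A *main road* with accident cost $r$ and $p(d)=\min\{1,\,P_0(d/d_0)^\eta\}$, where $d_0=M(1-P_0)$.
2. A *bank* of $n$ parallel roads, each with careful cost $L_j\theta r$ and $p(d)=\min\{1,nd/U\}$.
3. A level-$j$ module for the parameters $(\bar m+M,\delta')$, with all costs multiplied by $\theta r$. The main road serves as its $e_0$.

All these roads satisfy (4).

*Property (a).* Let each slot's class drive recklessly on the main road when that road has no accident. Otherwise, it drives recklessly on a uniformly chosen accident-free bank road. If there is none, it drives carefully on a bank road. The submodules then have no visitors, and we use their outcomes from (a).

Probability $P_0$ satisfies (2) on each main road. A common probability $q$ satisfies (2) on the bank roads if $q=MP_0(1-q^n)/U$. By continuity, this equation has a solution with $0\le q\le MP_0/U<1$. The total cost is at most

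$$
\frac{\theta}{P_+}\big(MP_0L_jq^n+\delta'\big).
$$

This is at most $\delta$ when $\delta'$ is small and then $n$ is large.

*Property (b).* Fix a signaling equilibrium, and index the slots by their main roads $e$. Let $V(\omega)$ and $V'(\omega)$ be the flows, conditional on $\omega$, whose means are $v$ and $v'$. Then $V+V'\le\bar m$.

Let $N=\frac1k\sum_e\omega_e$, $\bar P=\mathbb EN$, and $\epsilon=\bar m/(2\sqrt k)$. Independence gives $\mathbb E|N-\bar P|\le1/(2\sqrt k)$, so

$$
|\mathbb E[NV]-\bar Pv|\le\epsilon,\qquad|\mathbb E[NV']-\bar Pv'|\le\epsilon.\tag{8}
$$

Slot $e$ carries mean flow $M+v'$. Divide it into the reckless flow $d_e$ on the main road, the reckless flow on accident-free bank roads, and the remainder $z_e$. The second part is at most $U$, because a bank road with reckless flow above $U/n$ has an accident with probability one. Hence

$$
z_e\ge d_0-d_e+v'-\delta'.\tag{9}
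$$

Let $h_e$ be the part of $d_e$ that meets an accident. Since $d_e-h_e\le\mathbb E[(1-\omega_e)(M+V')]$, inequality (9) gives

$$
h_e+z_e\ge M(P_e-P_0)+\mathbb E[\omega_eV']-\delta'.\tag{10}
$$

If $P_e<1$, then $P_e/P_0=(d_e/d_0)^\eta\ge1+\eta(d_e/d_0-1)$. Thus $d_e-d_0\le cM(P_e-P_0)$, and

$$
z_e\ge v'-cM(P_e-P_0)-\delta'\qquad\text{if }P_e<1.\tag{11}
$$

Adding $c$ times (10) to (11) yields

$$
ch_e+(1+c)z_e\ge v'+c\,\mathbb E[\omega_eV']-(1+c)\delta'.\tag{12}
$$

We require $cM(1-P_0)\ge\bar m$. Then (12) also holds when $P_e=1$, by (10) alone.

Flow counted in $z_e$ either pays at least $L_j\theta r$ per unit in the bank, is careful on the main road, or enters the submodule. The induction hypothesis applies to the last two kinds together. The slot therefore costs at least $rh_e+L_j\theta rz_e-\theta r\delta'$. Writing $h$ and $z$ for averages over slots, we obtain

$$
S_{\rm mod}\ge(h+\theta L_jz-\delta')/P_+.\tag{13}
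$$

First suppose that $|\bar P-P_0|>\xi$. If $\bar P>P_0+\xi$, averaging (10) gives $h+z\ge M\xi-\delta'$. If $\bar P<P_0-\xi$, we use $z_e\ge cM(P_0-P_e)-\delta'$, which follows from (11) when $P_e<1$ and is trivial when $P_e=1$. Averaging gives $z\ge cM\xi-\delta'$. In either case, for $M$ large enough independently of $k$, $\delta'$, and $n$, inequality (13) gives

$$S_{\rm mod}\ge L_{j+1}\bar m\ge L_{j+1}(v+v').$$

Now suppose that $|\bar P-P_0|\le\xi$. A visitor who is told to be careful on $e_0$ could instead drive recklessly on all $k$ main roads, at cost $rkN=N/P_+$. Summing (3) over these deviations, weighted by class mass, and using (8) gives

$$P_+v\le\mathbb E[NV]\le\bar Pv+\epsilon.$$

Therefore $v\le\epsilon/\xi$. Averaging (12) and using (8) again gives

$$
ch+(1+c)z\ge(1+cP_0)v'-c(\xi\bar m+\epsilon)-(1+c)\delta'.
$$

Let $\kappa=\min\{1/c,\ \theta L_j/(1+c)\}$. Then $h+\theta L_jz\ge\kappa(ch+(1+c)z)$ and $\kappa(1+cP_0)=P_0L_{j+1}$. By (13),

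$$
S_{\rm mod}\ge\frac{P_0}{P_+}L_{j+1}v'-\frac{\kappa c(\xi\bar m+\epsilon)+(\kappa(1+c)+1)\delta'}{P_+}.
$$

Together with $v\le\epsilon/\xi$ and $v'\le\bar m$, this implies

$$
v+S_{\rm mod}\ge L_{j+1}(v+v')-C\,(\xi+\epsilon/\xi+\delta'),
$$

where $C$ depends only on $j,\bar m,P_0,\alpha,\eta$. Choose $\xi$ small, $M$ as required above, $k$ large, and $\delta'$ small, so that the error is at most $\delta$. Finally, choose $n$ as required for (a). ∎

*Proof of Theorem 3.3.* Take $j$ with $L_j=L$, and take the module of Lemma 3.4 for $\bar m=1$. Install it beside a road $e_0$ with $p\equiv1$, and add one V2V class of mass $1$ traveling between the terminals. Because $k\ge2$ at every level, every path between a slot's endpoints stays inside that slot. All classes may therefore use all their paths.

The planner can send the visitors carefully along $e_0$, so $S^{\rm opt}\le1+\delta$ by (a). In equilibrium nobody is reckless on $e_0$, so $v+v'=1$ and $S^{\rm eq}\ge L-\delta$ by (b). For small $\delta$, Theorem 3.1(ii) then ensures $S^{\rm opt}>0$, and the ratio is at least $(L-\delta)/(1+\delta)$. As $P_0$ approaches the upper limit in (7),

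$$L\to1+\frac{\eta-\alpha}{\alpha}=\frac\eta\alpha.$$

Letting $\delta\to0$ completes the proof. ∎

### C. Inefficiency of Full and No Disclosure

The guarantees of Theorem 3.1 depend on choosing the policy well. The following examples have full adoption, perfect detection, $\eta=1$, $r_e=1$, and $\gamma_e=\theta=1-\alpha$, for any $\alpha\in(0,1)$.

**Example 3.5.** *Full disclosure can be arbitrarily inefficient.* A road has $\ell=0$ and $p(d)=\min\{1,d/2\}$. A class of mass $m<1$ must use it. A class of mass $1$ may use either this road or an accident-free bypass with travel time $m^2$.

Under full disclosure, all drivers use the road recklessly exactly when it has no accident. Thus $P=(1+m)/(3+m)\ge1/3$, and the social cost is at least $\theta m/3$. Sending the large class to the bypass and warning the small class gives $P\le m/2$ and cost at most $2m^2$. The ratio is unbounded as $m\to0$.

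**Example 3.6.** *No disclosure can be arbitrarily inefficient.* A unit mass chooses between two parallel roads with $\ell=0$ and $p\equiv q$, where $0<q<\theta$. Uninformed drivers pay $q$, while informed drivers pay $\theta q^2$. The ratio is unbounded as $q\to0$.

## IV. Proofs of Theorem 3.1

*Proof of Lemma 3.2.* Fix a class $i$ and plans $a,b$. For either type of class, (S1) gives $\mathbb E[\sigma_i(a\mid s)(\hat J(a,s)-\hat J(b,s))]\le0$. Let $D_e(s_e)=(1-w_e)r_e(\mu_e(s_e)-P_e)$. Then

$$
J(a,s)-J(b,s)=\hat J(a,s)-\hat J(b,s)+\sum_{e\in R(a)\setminus R(b)}D_e-\sum_{e\in R(b)\setminus R(a)}D_e.
$$

Each $D_e$ has mean zero, and $D_e(1)\ge D_e(0)$. Conditioning on the other alarms $s_{-e}$ and using independence,

$$
\mathbb E[\sigma_i(a\mid s)D_e\mid s_{-e}]=Q_e(1-Q_e)\big(\sigma_i(a\mid1,s_{-e})-\sigma_i(a\mid0,s_{-e})\big)\big(D_e(1)-D_e(0)\big).
$$

By (S2), this is nonpositive for $e\in R(a)$ and nonnegative for $e\notin R(a)$. Inequality (3) follows. ∎

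We prove both parts of the theorem together. Fix an optimal outcome $(\sigma^*,P^*)$ with reckless flows $d^*$. Define a target efficiency $\rho$ and a least weight $\underline w_e(P_e)$, for $P_e\in[p_e(0),1]$, as follows.

- In part (i), let $\rho=1$. Let $\underline w_e=(\gamma_e/r_e-P_e)/(\mu_e(1)-P_e)$ if $P_e<\gamma_e/r_e$, and let $\underline w_e=0$ otherwise.
- In part (ii), let $\rho=\min\{1/(1+\eta),\ \alpha/\eta\}$ and $\underline w_e=\rho$.

By (6), $\underline w_e$ is continuous and lies in $[0,1)$. In part (i), the weight $\underline w_e$ gives $\varphi_e(1)=\max\{\gamma_e,r_eP_e\}$. Every larger weight therefore gives $\varphi_e(1)\ge\gamma_e$.

**Lemma 4.1.** *There are an outcome $(\sigma,P)$ and weights $w_e\in[\underline w_e(P_e),1]$ such that $\sigma$ is a shrinkage policy for $(P,w)$ and*

$$
d_e<d_e^*\implies w_e=1,\qquad d_e>d_e^*\implies w_e=\underline w_e(P_e).\tag{14}
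$$

*In part (i), $\sigma$ never recommends reckless driving on a road with an alarm.*

*Proof.* Consider the compact convex set of triples $(\sigma,P,\zeta)$, where $\sigma$ is a policy, $P_e\in[p_e(0),1]$, and $\zeta\in[0,1]^E$. Set $w_e=1-\zeta_e(1-\underline w_e(P_e))$. Map each triple to the set of $(\tilde\sigma,\tilde P,\tilde\zeta)$ satisfying three conditions:

1. $\tilde\sigma$ is a shrinkage policy for $(P,w)$. In part (i), it is also never reckless on a road with an alarm.
2. $\tilde P_e=p_e(d_e(\sigma,P))$ for every $e$.
3. Each $\tilde\zeta_e$ maximizes $\tilde\zeta_e\,(d_e(\sigma,P)-d_e^*)$ over $[0,1]$.

The scores and flows are continuous. Condition (S2) and the extra requirement in part (i) are fixed linear constraints. The correspondence therefore has convex values and a closed graph.

To see that its values are nonempty, order each class's plans, listing those with fewer reckless roads first. Select the first minimizer in (S1). Suppose that a V2V class selects $a$. Raising $s_e$ for $e\notin R(a)$ leaves the score of $a$ unchanged and lowers no other score. Lowering $s_e$ for $e\in R(a)$ lowers the score of $a$ at least as much as any other. In both cases $a$ remains selected, which proves (S2). For non-V2V classes, (S2) is automatic. In part (i), the inequality $\varphi_e(1)\ge\gamma_e$ and our ordering exclude reckless driving on a road with an alarm.

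Kakutani's theorem gives a fixed point, which has all the stated properties. ∎

Fix this outcome. By Lemma 3.2, it is a signaling equilibrium. We bound its cost by comparing total scores, adapting the variational-inequality method of selfish routing [1], [2]. The additional difficulty is that the equilibrium and the optimum face different alarm distributions.

Write $S(\sigma,P)=\bar F+\sum_eH_e$, where $\bar F$ is the expected total of $F(a)$ and $H_e$ is the expected total accident loss on $e$. Similarly, write the expected total score as $\bar F+\sum_eK_e$.

Next, modify $\sigma^*$ by making V2V drivers careful on every road with an alarm. Call the result $\sigma^\circ$, and evaluate it at $P^*$; it need not satisfy (2). By (6),

$$
\bar F^\circ+\sum_eH_e^\circ\le S^{\rm opt}.\tag{15}
$$

We now drop the road index when discussing one road, and write $\mu_0,\mu_1,\varphi_0,\varphi_1$ for the posteriors and scores. A star denotes evaluation at $P^*$. Let $x_{\rm v}$ and $x_{\rm n}$ be the mean reckless V2V and non-V2V flows of $\sigma^\circ$. Then

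$$
d^\circ:=x_{\rm v}+x_{\rm n}\le d^*,\qquad H^\circ=r\mu_0^*x_{\rm v}+rP^*x_{\rm n}.
$$

We simulate $\sigma^\circ$ under $P$ as follows. Independently on each road, generate from $s_e$ an artificial alarm $s_e^*$ with probability $Q_e^*$. Do this by adding alarms at random if $P_e\le P_e^*$, and by deleting alarms at random otherwise. Draw plans from $\sigma^\circ(\cdot\mid s^*)$. Whenever a V2V plan is reckless on a road with a real alarm, use the behavior with the lower score there. That score is $u:=\min\{\gamma,\varphi_1\}$.

A V2V plan drawn in this way is reckless on $e$ only if $s_e^*=0$. By independence across roads, the conditional probability of a real alarm is then

$$
\pi=\begin{cases}0&\text{if }P\le P^*,\\ (Q-Q^*)/(1-Q^*)&\text{if }P>P^*.\end{cases}
$$

The simulated policy therefore has expected total score $\bar F^\circ+\sum_eK_e'$, where

$$
K'=x_{\rm v}\big[(1-\pi)\varphi_0+\pi u\big]+x_{\rm n}rP.
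$$

By (S1), $\sigma$ minimizes the expected total score under $P$ among all policies. Hence

$$
\bar F+\sum_eK_e\le\bar F^\circ+\sum_eK_e'.\tag{16}
$$

**Lemma 4.2.** *On every road, $K-K'\ge\rho H-H^\circ$.*

*Proof.* We first split the score into a toll $\lambda\ge0$ and a multiple $\nu\in[\rho,1]$ of the accident loss. In part (i), let $\nu=1$ and $\lambda=\varphi_0-r\mu_0$. In part (ii), let $\nu=w$ and $\lambda=(1-w)rP$.

In both parts, $\varphi_0=\lambda+\nu r\mu_0$. In part (ii), we also have $\varphi_1=\lambda+\nu r\mu_1$ and $rP=\lambda+\nu rP$. In part (i), there are no non-V2V drivers and nobody is reckless after an alarm. In both parts, it follows that

$$
K=\lambda d+\nu H.\tag{17}
$$

*Case 1: $P\le P^*$.* Here $\pi=0$ and $\mu_0\le\mu_0^*$, so

$$
K'=\lambda d^\circ+\nu(r\mu_0x_{\rm v}+rPx_{\rm n})\le\lambda d^\circ+H^\circ.
$$

If $d<d^*$, then $w=1$ by (14), and so $\lambda=0$. Otherwise $d\ge d^*\ge d^\circ$. Either way, $\lambda(d-d^\circ)\ge0$, and (17) gives the claim.

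*Case 2: $P>P^*$.* Then $d>d^*$, so $w=\underline w$ and $\nu=\rho$. Condition (4) gives

$$P^*\ge P(d^*/d)^\eta\ge P\big(1-\eta(1-d^*/d)\big).$$

Since $d^\circ\le d^*<d$, it follows that

$$
(P-P^*)\,d^\circ\le\eta P\,(d-d^\circ).\tag{18}
$$

Using $(1-Q)\mu_0=(1-t)P$ and $Q-Q^*=(t-f)(P-P^*)$, we compute

$$
K'-\lambda d^\circ-\rho H^\circ=(P-P^*)\left[\frac{B}{1-Q^*}\,x_{\rm v}+\rho r\,x_{\rm n}\right],\tag{19}
$$

where $B=\rho r(1-t)+(t-f)(u-\lambda)$. We will show that the bracket is at most $\lambda d^\circ/(\eta P)$.

Because $d>0$, some plan allowed by (S1) is reckless on this road. Since $\varphi_0\le rP\le\varphi_1$, this forces $\varphi_0\le\gamma$. Hence $\lambda\le\varphi_0\le u$. Using $(t-f)P\le Q$, we obtain

$$
PB\le A:=\rho r(1-t)P+Q(u-\lambda).
$$

Put $\Delta=Q(\varphi_1-u)\ge0$. The identity $(1-Q)\varphi_0+Q\varphi_1=rP$, the bound $u\le\gamma$, and (5) give

$$
\lambda(1-Q)=rP-Qu-\rho r(1-t)P-\Delta\ \ge\ \alpha rP-\Delta.\tag{20}
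$$

We claim that $\eta A\le\alpha rP-\Delta$.

In part (i), we have $rP\le\gamma$, since otherwise $\underline w=0$ and $\varphi_0=rP>\gamma$. Thus $\varphi_1=u=\gamma$ and $\Delta=0$. By (5), $A\le(1-\alpha)rP$. The claim follows from $\eta(1-\alpha)\le\alpha$.

In part (ii), we have $Q(\varphi_1-\lambda)=\rho rtP$, so $A=\rho rP-\Delta$. The claim follows from $\eta\rho\le\alpha$ and $\eta\ge1$.

Combining the claim with (20) gives

$$\eta PB\le\lambda(1-Q)\le\lambda(1-Q^*).$$

The coefficient of $x_{\rm v}$ in the bracket of (19) is therefore at most $\lambda/(\eta P)$. In part (i), $x_{\rm n}=0$. In part (ii), the inequality $\eta\rho\le1-\rho$ gives $\rho r\le\lambda/(\eta P)$, which bounds the coefficient of $x_{\rm n}$ as well. By (18) and (19),

$$
K'-\lambda d^\circ-\rho H^\circ\le\frac{\lambda(P-P^*)d^\circ}{\eta P}\le\lambda(d-d^\circ).
$$

Together with (17), this yields $K-K'\ge\rho H-\rho H^\circ\ge\rho H-H^\circ$. ∎

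*Proof of Theorem 3.1.* Sum Lemma 4.2 over the roads, and apply (16) and then (15). Since $\bar F\ge0$ and $\rho\le1$,

$$
\rho\,S(\sigma,P)\le\bar F+\rho\sum_eH_e\le\bar F^\circ+\sum_eH_e^\circ\le S^{\rm opt}.
$$

The outcome $(\sigma,P)$ is a signaling equilibrium, so $S^{\rm opt}\le S^{\rm eq}\le S^{\rm opt}/\rho$. The two choices of $\rho$ give parts (i) and (ii). ∎

## V. Conclusion

We have determined the worst-case efficiency of optimal pre-departure V2V advice under full adoption, on uncongested networks with independent endogenous hazards. When heeding alarms saves at least a fraction $\eta/(1+\eta)$ of accident loss, private recommendations implement the social optimum. Below this threshold, the worst-case ratio is exactly $\eta/\alpha$.

These results concern social cost, which includes accident losses; they do not imply that the number of accidents falls. They also establish the existence of good weights without giving an efficient way to compute them. The exact ratio under partial adoption at or above the threshold remains open, as do extensions to congestion, correlated accidents, privately known costs, and advice delivered during the trip.
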